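# The Limits of Sparse Data Augmentation: Stationarity Is as Hard as Generating the Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Tahmasebi and Weber showed that $\mathcal O(\log|G|/\epsilon^2)$ random transformations from a finite group $G$ suffice to find an $\epsilon$-stationary point of a fully augmented nonconvex objective. We determine how far this can be improved. Our main result is a lower bound of $\Omega(\min\{\log|G|,1/\epsilon^2\})$ group-oracle calls under their assumptions. It holds for every algorithm, including those that know the loss, have unlimited computation, and compose the sampled transformations. Together with a matching upper bound, our construction shows that the minimax complexity, in parameter dimension $p$ and at failure probability $\delta$, is

$$\Theta\big(\min\{\log|G|,\ \log(p/\epsilon),\ 1/\epsilon^2\}+\log(1/\delta)\big).$$

We also treat each finite group separately. Once $1/\epsilon^2\gtrsim\log|G|$, the optimal failure probability in unrestricted dimension is within a factor of two of the probability that the samples fail to generate $G$. The proof constructs one smooth loss whose approximate stationary points all identify the unknown group action exactly.

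## 1 Introduction

Let a finite group $G$ act on a domain $\mathcal X$ that contains the data $x_1,\dots,x_n$. Given losses $\ell_i$ and a nonempty multiset $S$ of group elements, set

$$\mathcal R_n^S(\theta):=\frac1{n|S|}\sum_{i=1}^n\sum_{g\in S}\ell_i(g\cdot x_i;\theta),\qquad\theta\in\Theta\subseteq\mathbb R^p .$$

The goal is a point with $\|\nabla\mathcal R_n^G(\theta)\|\le\epsilon$. In the model of Tahmasebi and Weber (2026a), symmetries are costly to acquire. The learner pays for each uniformly random transformation and may then reuse it freely.

**One-shot augmentation.** Stochastic gradient descent with fresh transformations makes $\mathcal O(1/\epsilon^4)$ oracle calls. Tahmasebi and Weber reduce this to $\mathcal O(\log|G|/\epsilon^2)$ by drawing $S$ once and proving that $\nabla\mathcal R_n^S$ approximates $\nabla\mathcal R_n^G$ uniformly.

**Composing transformations.** Unlike ordinary samples, transformations can be multiplied. From $m$ of them one obtains $2^m-1$ pairwise independent group elements. These estimate the gradient at any fixed parameter with error of order $2^{-m/2}$, whatever the group and the dimension. This defeats the usual lower bounds based on estimating a mean, and it suggests that $\mathcal O(\log(1/\epsilon))$ calls might always suffice.

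> *How many transformations must be acquired to reach stationarity, if everything done with them afterwards is free?*

**Main result.** In the worst case, $\Omega(1/\epsilon^2)$ transformations are needed, exponentially more than gradient estimation suggests. For $G=\mathbb F_2^k$ and $k\le c/\epsilon^2$, we construct a problem on which no algorithm with fewer than $k$ samples succeeds with probability above $1/2$. Conversely, the *product* of $\log|G|$ and $1/\epsilon^2$ in the known guarantee can be replaced by their *minimum*. Table 1 summarizes the comparison.

| Result | Type | Group-oracle calls |
|---|---|---|
| Streaming SGD | Upper bound | $\mathcal O(1/\epsilon^4)$ |
| One-shot GD (Tahmasebi and Weber, 2026a) | Upper bound | $\mathcal O(\log\lvert G\rvert/\epsilon^2)$ |
| Theorem 3.3 | Lower bound, all algorithms | $\Omega(\min\{\log\lvert G\rvert,1/\epsilon^2\})$ |
| Theorem 3.6 | Minimax rate in dimension $p$ | $\Theta(\min\{\log\lvert G\rvert,\log(p/\epsilon),1/\epsilon^2\})$ |

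*Table 1: Worst-case complexities at constant confidence, with the regularity constants fixed.*

### 1.1 Contributions

- We prove an information-theoretic lower bound that is polynomial in $1/\epsilon$. It uses one data point, one known piecewise quadratic loss, and coordinate sign flips.
- For every finite group, we show that finding a sufficiently accurate stationary point is as hard as generating the group.
- We show that the lower bound is tight, jointly in group size, dimension, accuracy and confidence.

### 1.2 Related Work

The closest lower bounds concern the averaging operator. Tahmasebi and Weber (2026b) show that the support of an approximate averaging scheme must generate the group, which takes $k$ elements for $\mathbb F_2^k$. Tahmasebi and Weber (2026c) prove a corresponding statement for test-time symmetrization. Upper bounds on uniform approximation build on Alon and Roichman (1994); see also Tahmasebi, Weber and Jegelka (2026). Soleymani et al. (2026) use random group elements to enforce exact invariance.

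These lower bounds do not constrain an optimizer, which needs only one good point. For example, they also rule out uniform gradient approximation for convex quadratics. Yet convex problems can be solved with $\mathcal O(\log(1/\epsilon))$ calls for every group (Remark B.8).

In stochastic optimization, Arjevani et al. (2023) prove nonconvex lower bounds on the number of gradient queries, which are free in our model. Foster et al. (2019) allow full access to each sampled function, but their problems are convex and their samples cannot be composed. Appendix A credits the techniques that we borrow.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathcal C}$ for projection onto a closed convex set $\mathcal C$, and $\triangle$ for symmetric difference. For vectors, $\odot$ and $|\cdot|$ act coordinatewise. We abbreviate $F_g:=\mathcal R_n^{\{g\}}$. Finally, $q_m(G)$ is the probability that $m$ independent uniform elements fail to generate $G$.

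## 2 Problem Statement

An algorithm receives the data, the losses, the set $\Theta$, a starting point $\theta_0$, and the constants in the assumptions below. It does not receive the group action, since it would then need no oracle. Each oracle call returns the entire map $x\mapsto g\cdot x$ for an independent uniform $g\in G$.

The algorithm may be randomized and has unlimited computation. It makes at most $m$ calls and outputs $\widehat\theta$. It *succeeds* if $\widehat\theta$ is $\epsilon$-stationary, that is, if $\|\nabla\mathcal R_n^G(\widehat\theta)\|\le\epsilon$.

Our lower bounds remain valid if the algorithm is also told the abstract group, the label $g$ of each sampled map, and the space $\mathcal H$ in Assumption 3.2. Our upper bounds use none of this extra information.

## 3 Main Results

### 3.1 Structural assumptions

We adopt the hypotheses of Tahmasebi and Weber (2026a).

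**Assumption 3.1 (Smoothness and initial gap).** The set $\Theta$ is closed and convex and contains $\theta_0$. Every $\nabla_\theta\ell_i(g\cdot x_i;\cdot)$ is $L$-Lipschitz on $\Theta$. For every nonempty multiset $S$,

$$\mathcal R_n^S(\theta_0)-\inf_\Theta\mathcal R_n^S\le\Delta,\qquad\theta-\tfrac1L\nabla\mathcal R_n^S(\theta)\in\Theta\quad\text{for all }\theta\in\Theta .$$

The conditions on $\Theta$ make explicit that gradient descent stays where the hypotheses hold. They are automatic for $\Theta=\mathbb R^p$.

**Assumption 3.2 (Invariant gradient RKHS).** For $\theta\in\Theta$, the functions $h_{i,\theta}=\nabla_\theta\ell_i(\cdot;\theta)$ lie in an $\mathbb R^p$-valued reproducing kernel Hilbert space $\mathcal H$ on $\mathcal X$. The maps $h\mapsto h(g^{-1}\cdot)$ are unitary on $\mathcal H$, and

$$\sup_x\|h(x)\|\le C_{\mathcal H}\|h\|_{\mathcal H}\quad(h\in\mathcal H),\qquad\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\|h_{i,\theta}\|_{\mathcal H}\le B_{\mathcal H}.$$

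Fix $L,\Delta>0$ and $B\ge\sqrt{L\Delta}$. An instance is *admissible* if it satisfies both assumptions with $C_{\mathcal H}B_{\mathcal H}\le B$. Throughout,

$$\tau:=L\Delta/\epsilon^2,\qquad C_0:=2.5\cdot10^9 .$$

We have not optimized the constants.

### 3.2 Lower bounds for all algorithms

**Theorem 3.3 (Lower bound).** *Let $k\ge1$ be an integer with $C_0k\le\tau$. There is a family of admissible instances with $G=\mathbb F_2^k$, $n=1$ and $p=400k4^k$, in which $G$ acts by coordinate sign flips and only the action varies, with the following property. If $\delta\le1/4$ and an algorithm succeeds on each instance with probability at least $1-\delta$, then*

$$m\ge k+\log_2\frac1{4\delta}.$$

Taking $k=\lfloor\tau/C_0\rfloor$ gives $m=\Omega(L\Delta/\epsilon^2)$. Thus the number of transformations must be of the same order as the number of iterations of full-group gradient descent.

The construction extends to all finite groups if the dimension is unrestricted.

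**Theorem 3.4 (Stationarity is as hard as generation).** *Let $G$ be a nontrivial finite group with $\mu$ maximal subgroups, and let $\tau\ge C_0\lceil\log_2(\mu+1)\rceil$. For every $m$, the minimax failure probability with $m$ calls, over admissible instances with group $G$, lies in*

$$\big[\,q_m(G)/2,\ q_m(G)\,\big].$$

Liebeck, Pyber and Shalev (2007) proved that $\mu\le C|G|^{3/2}$ for an absolute constant $C$. The hypothesis therefore holds whenever $\tau\ge C'\log|G|$, with $C'$ absolute. Beyond this accuracy, the complexity is governed by the abstract group. At fixed confidence, it is $k+\mathcal O(1)$ for $\mathbb F_2^k$ but bounded for the symmetric groups (Dixon, 1969).

### 3.3 Tightness of the lower bound

The following variant of one-shot gradient descent shows that Theorem 3.3 cannot be strengthened.

> **Algorithm 1: Perturbed gradient descent on subproducts**
>
> 1. Draw $g_1,\dots,g_m$. Form the multiset $W=\{g_1^{b_1}\cdots g_m^{b_m}:b\in\{0,1\}^m\setminus\{0\}\}$.
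> 2. Set $T=\lceil16\tau\rceil$ and $\alpha=\epsilon/(4L\sqrt p)$.
> 3. For $t=0,\dots,T-1$, draw $\zeta_t$ uniformly from $[-\alpha,\alpha)^p$ and set $\theta_{t+1}=P_\Theta\big(\theta_t-\frac1L\nabla\mathcal R_n^W(\theta_t)+\zeta_t\big)$.
> 4. Return an iterate $\theta_t$, $t<T$, that minimizes $\|\nabla\mathcal R_n^W(\theta_t)\|$.

**Proposition 3.5 (Upper bounds).** *Under Assumption 3.1 alone, Algorithm 1 fails with probability at most*

$$\frac{8T^2\min\{p,2^T\}}{\sqrt{2^m-1}}.$$

*If $W$ is replaced by the group generated by the samples, it fails with probability at most $q_m(G)\le|G|/(2^m-1)$.*

Let $m^\star(N,p,\epsilon,\delta)$ be the least $m$ for which some algorithm succeeds with probability at least $1-\delta$ on every admissible instance with $|G|\le N$ and dimension at most $p$.

**Theorem 3.6 (Minimax group-oracle complexity).** *For $N\ge2$, $p\ge1$, $\delta\le1/4$ and $\tau\ge C_0$,*

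$$m^\star(N,p,\epsilon,\delta)=\Theta\Big(\min\{\log N,\ \log(p\tau),\ \tau\}+\log\frac1\delta\Big),$$

*with absolute implied constants.*

**Remark 3.7 (Scope).**

1. In Theorems 3.3 and 3.4, $\Theta$ is a ball. This is the compact case that Tahmasebi and Weber give as an example of their assumption. The lower bounds hold even if the output may be any point of $\mathbb R^p$.
2. Our losses satisfy Assumption 3.1 on all of $\mathbb R^p$. All three theorems therefore also hold for unconstrained problems when Assumption 3.2 is dropped.
3. Our kernels are diagonal and matrix-valued, and the RKHS norm of the gradient grows linearly in $\|\theta\|$, as it does for least squares. We claim no polynomial lower bound for the narrower classes with a scalar kernel or with the RKHS norm bounded on all of $\mathbb R^p$.
4. If $B<\sqrt{L\Delta}$, the lower bounds apply with $\Delta$ replaced by $B^2/L$. The rates in Table 1 thus hold for any fixed $L,\Delta,B$ and small $\epsilon$.

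## 4 Proof Sketch

We describe the case $G=\mathbb F_2^k$. The action depends on a hidden set $A$ of nonzero vectors of $\mathbb F_2^k$. An element $g$ reveals nothing about whether $u\in A$ when $\langle g,u\rangle=0$. Hence samples that do not span $G$ leave at least one bit of $A$ unknown. This may be only one of $2^k-1$ bits, so we need a loss whose approximate stationary points determine *every* bit.

We encode $A$ by unit vectors $w_1(A),\dots,w_k(A)$ in disjoint blocks of coordinates. The vector $w_j(A)$ records random parity tests that resolve $A$ to Hamming distance about $2^{k-j}$. A known polytope links consecutive resolutions:

$$\mathcal C=\sum_{j=0}^k\operatorname{conv}\{w_j(A')+w_{j+1}(A'):A'\},\qquad w_0=w_{k+1}=0 .$$

For $x\in\{\pm1\}^p$, the loss is

$$\ell(x;\theta)=\operatorname{dist}(\theta,\mathcal C)^2+\frac12\sum_a(3-4x_a)\theta_a^2 .$$

After averaging over $G$, the quadratic term rewards the coordinates consistent with $A$ and penalizes the others.

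The projection of $\theta$ onto $\mathcal C$ specifies distributions $\pi_0,\dots,\pi_k$ over guesses for $A$, one for each summand. Suppose that $\pi_{j-1}$ is mostly within distance $2r$ of $A$, where $r=2^{k-j}$, but $\pi_j$ is not mostly within distance $r$. Then moving the $j$th summand toward the truth is a descent direction of constant slope.

At an approximate stationary point, the radius must therefore halve at each level, and $\pi_k$ puts most of its mass on $A$ itself. The smoothness and the accuracy are constants, while the initial gap is $\mathcal O(k)$. So $\tau=\mathcal O(k)$ suffices to force exact recovery.

The upper bound reflects the same doubling. A gradient step amplifies an error by at most two, so an error of order $2^{-m/2}$ stays small for $\Omega(m)$ steps.

## 5 Conclusion

The guarantee $\mathcal O(\log|G|/\epsilon^2)$ can be improved to $\mathcal O(\min\{\log|G|,1/\epsilon^2\})$, and no further in unrestricted dimension. These results count acquired transformations; Algorithm 1 does not save gradient evaluations. We leave open the complexity of a general fixed group at accuracies too coarse for Theorem 3.4.

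## Appendix A: Additional Related Work

**Ingredients of the lower bound.** Chains in which each stage forces the next are standard in nonconvex lower bounds (Carmon et al., 2020). Shalev-Shwartz et al. (2009) exploit a coordinate missed by every sample to refute uniform convergence. Sparse random parities measure Hamming distance at each scale in Kushilevitz et al. (2000). Lemma B.3 is an isolation argument in the spirit of Valiant and Vazirani (1986). The new step is the polytope that links the scales and turns approximate stationarity into exact recovery.

**Ingredients of the upper bound.** Random subproducts go back to Erdős and Rényi (1965). Coupling shifted uniform cubes is used by Kalai and Vempala (2005). Randomization that hides small estimation errors also underlies reproducible learning (Impagliazzo et al., 2022).

## Appendix B: Proofs and Technical Background

### B.1 Indistinguishability and rescaling

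**Lemma B.1.** *Let $(H_u)_{u\in U}$ be a finite family of subgroups of $G$. Consider instances indexed by $A\subseteq U$ that differ only in the action. Suppose that, for all $A$ and $u$:*

*(a) every $g\in H_u$ acts in the same way in instances $A$ and $A\triangle\{u\}$;*

*(b) no point is $\epsilon$-stationary for both $A$ and $A\triangle\{u\}$.*

*Then every algorithm with at most $m$ calls fails on some instance with probability at least*

$$\tfrac12\,\mathbb P(\exists u:\ g_1,\dots,g_m\in H_u).$$

*Proof.* Draw $g_1,\dots,g_m$ and the algorithm's random seed in advance, and draw $A$ uniformly and independently. Fix the samples and the seed, and suppose that all samples lie in some $H_u$. By (a), the output is the same for $A$ and $A\triangle\{u\}$. By (b), it fails for at least one of them. These pairs partition the subsets of $U$, so the conditional failure probability is at least $1/2$. Averaging proves the claim. ∎

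**Lemma B.2.** *Suppose that an instance satisfies Assumptions 3.1 and 3.2 with constants $L_0,\Delta_0$ and $C_{\mathcal H}B_{\mathcal H}\le B_0$. Let $\epsilon_0>0$ satisfy $\max\{L_0\Delta_0,B_0^2\}\le\tau\epsilon_0^2$. Then a rescaling that does not depend on the action makes the instance admissible and maps its $\epsilon_0$-stationary points onto the $\epsilon$-stationary points of the new instance.*

*Proof.* Put $\beta=\epsilon/\epsilon_0$ and $\gamma=L/L_0$. Replace the loss by $(\beta^2/\gamma)\,\ell(x;\gamma\theta/\beta)$, and multiply $\Theta$ and $\theta_0$ by $\beta/\gamma$. Gradients are multiplied by $\beta$, the smoothness constant becomes $L$, and steps of size $1/L_0$ correspond to steps of size $1/L$. The new gap is $\beta^2\Delta_0/\gamma\le\tau\epsilon^2/L=\Delta$. The new RKHS product is at most $\beta B_0\le\epsilon\sqrt\tau\le B$. ∎

### B.2 Parity tests at every scale

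Fix $k\ge1$, a set $U$ with $|U|<2^k$, a finite vector space $V$ over $\mathbb F_2$, and nonzero vectors $(v_u)_{u\in U}$ in $V$. For $I,A\subseteq U$, define

$$s_I(A):=\sum_{u\in I\cap A}v_u .$$

Then $s_I(A\triangle A')=s_I(A)+s_I(A')$. We say that the test $I$ *separates* the ordered pair $(E,E')$ if

$$s_I(E)\ne0\qquad\text{and}\qquad s_I(E')\in\{0,s_I(E)\}.$$

Set $r_j=2^{k-j}$ and $M=400\cdot2^k$.

**Lemma B.3.** *For each $1\le j\le k$, there are tests $I_{j1},\dots,I_{jM}$ such that every pair $E,E'\subseteq U$ with $|E|\ge r_j$ and $|E'|<2r_j$ is separated by at least $M/24$ of them.*

*Proof.* Write $r=r_j$, and let $I$ contain each element of $U$ independently with probability $\rho=1/(6r)$. Fix a pair as in the statement. Choose $E_0\subseteq E$ of size $r$ and put $J=E_0\cup E'$. Since $|J|<3r$, we have $(1-\rho)^{|J|}\ge1/2$. Condition on $I\setminus J$, which determines $s_I(E\setminus J)$.

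- If $s_I(E\setminus J)\ne0$, then $I$ separates the pair whenever $I\cap J=\emptyset$. This has probability at least $1/2$.
- If $s_I(E\setminus J)=0$, consider the event that $I\cap J=\{u\}$ for some $u\in E_0$. On it, $s_I(E)=v_u\neq0$ and $s_I(E')\in\{0,v_u\}$. It has probability at least $r\rho/2=1/12$.

Thus $I$ separates the pair with probability at least $1/12$. Draw $M$ independent tests. By Hoeffding's inequality, the probability that fewer than $M/24$ of them separate the pair is at most $e^{-M/288}$. There are fewer than $4^{2^k}$ pairs, and $400/288>\ln4$. A union bound completes the proof. ∎

Fix these tests and write $s_{ji}=s_{I_{ji}}$. Index the coordinates of $\mathbb R^p$, where $p=kM|V|$, by triples $a=(j,i,s)$ with $1\le j\le k$, $1\le i\le M$ and $s\in V$. Call $(j,i,s)$ *correct for $A$* if $s=s_{ji}(A)$. Define the unit vectors

$$w_j(A):=M^{-1/2}\sum_{i=1}^M\mathbf e_{(j,i,s_{ji}(A))}\qquad(1\le j\le k),$$

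and put $w_0=w_{k+1}=0$. Let

$$\mathcal C_j:=\operatorname{conv}\{w_j(A')+w_{j+1}(A'):A'\subseteq U\},\qquad\mathcal C:=\mathcal C_0+\dots+\mathcal C_k .$$

Every $y\in\mathcal C$ has nonnegative coordinates. Each of its $k$ blocks is a sum of two convex combinations of unit vectors, so

$$\|y\|\le2\sqrt k.\tag{B.1}$$

### B.3 The loss and its regularity

Suppose that we are given a finite set $\mathcal X$, a point $x^\circ\in\mathcal X$, and an action $\cdot_A$ of $G$ on $\mathcal X$ for each $A\subseteq U$. Suppose also that each coordinate $a$ has a real positive semidefinite kernel $\kappa_a$ on $\mathcal X$ with the following properties.

- **(K1)** $\kappa_a(x,x)\le1$ and $\kappa_a(g\cdot_Ax,g\cdot_Ax')=\kappa_a(x,x')$ for all $g,A,x,x'$.
- **(K2)** The average of $\kappa_a(g\cdot_Ax^\circ,x^\circ)$ over $g\in G$ equals $1$ if $a$ is correct for $A$, and is at most $1/2$ otherwise.

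Sections B.5 and B.6 construct these objects. Put $z_a(x)=\kappa_a(x,x^\circ)\in[-1,1]$. Instance $A$ has the action $\cdot_A$, the single data point $x^\circ$, and

$$\ell(x;\theta)=\operatorname{dist}(\theta,\mathcal C)^2+\frac12\sum_a\big(3-4z_a(x)\big)\theta_a^2,\qquad\Theta=\{\|\theta\|\le5\sqrt k\},\qquad\theta_0=0 .$$

Only the action depends on $A$.

**Lemma B.4.** *These instances satisfy Assumptions 3.1 and 3.2 with $L_0=9$, $\Delta_0=8k$, $B_0=50\sqrt k$ and a common space $\mathcal H$.*

*Proof.* With $y=P_{\mathcal C}\theta$, we have

$$\nabla_\theta\ell(x;\theta)=2(\theta-y)+(3-4z(x))\odot\theta=(5\theta-2y)-4z(x)\odot\theta.\tag{B.2}$$

*Smoothness.* The map $\theta\mapsto\theta-P_{\mathcal C}\theta$ is nonexpansive, and $|3-4z_a|\le7$. Hence the gradient is $9$-Lipschitz on $\mathbb R^p$.

*Initial gap.* By (B.1), $\ell(x;0)\le4k$. For every $\theta\in\mathbb R^p$,

$$\ell(x;\theta)\ge\|\theta-y\|^2-\tfrac12\|\theta\|^2=\tfrac12\|\theta-2y\|^2-\|y\|^2\ge-4k .$$

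*Gradient steps.* For $\theta\in\Theta$,

$$\big\|\theta-\tfrac19\nabla_\theta\ell(x;\theta)\big\|=\big\|\tfrac49(1+z(x))\odot\theta+\tfrac29y\big\|\le\tfrac{40+4}9\sqrt k<5\sqrt k .$$

These three estimates pass to averages over any multiset.

*RKHS bounds.* Let $\mathcal H$ have kernel $K=\operatorname{diag}(1+\kappa_a)_a$. By (K1), the kernel is invariant, so every action is unitary on $\mathcal H$. Also $K(x,x)\preceq2I$, so we may take $C_{\mathcal H}=\sqrt2$.

In the RKHS of a sum of two kernels, $\|f_1+f_2\|^2\le\|f_1\|^2+\|f_2\|^2$, where the norms on the right are taken in the two summand spaces (Aronszajn, 1950). Thus $c+c'z_a$ has squared norm at most $c^2+c'^2$ for the kernel $1+\kappa_a$. By (B.2), for $\theta\in\Theta$,

$$\|\nabla_\theta\ell(\cdot;\theta)\|_{\mathcal H}^2\le\|5\theta-2y\|^2+16\|\theta\|^2\le(29^2+400)k\le1250k .$$

Hence $C_{\mathcal H}B_{\mathcal H}\le50\sqrt k$. ∎

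### B.4 Stationary points determine the action

**Proposition B.5.** *Let $\epsilon_0=10^{-3}$. Every $\theta\in\mathbb R^p$ is $\epsilon_0$-stationary for at most one instance $A$.*

*Proof.* Let $y=P_{\mathcal C}\theta$. Choose, without reference to $A$, probability distributions $\pi_0,\dots,\pi_k$ on the subsets of $U$ such that

$$y=\sum_{j=0}^kc_j,\qquad c_j=\mathbb E_{A'\sim\pi_j}\big[w_j(A')+w_{j+1}(A')\big].$$

Suppose that $\theta$ is $\epsilon_0$-stationary for $A$. We show that

$$\pi_j\{A':|A'\triangle A|<r_j\}\ge2/3\qquad(0\le j\le k).\tag{B.3}$$

Since $r_k=1$, this gives $\pi_k(\{A\})\ge2/3$, which can hold for only one $A$.

*Step 1: the stationarity equation.* Let $\eta=\nabla\mathcal R_n^G(\theta)$, so that $\|\eta\|\le\epsilon_0$. By (B.2) and (K2),

$$\eta=2(\theta-y)+\lambda\odot\theta,$$

where $\lambda_a=-1$ if $a$ is correct for $A$, and $\lambda_a\ge1$ otherwise. Equivalently,

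$$(\theta-y)_a=\frac{\eta_a-\lambda_ay_a}{2+\lambda_a}.\tag{B.4}$$

*Step 2: moving one summand.* Fix $1\le j\le k$ and put $d=w_j(A)+w_{j+1}(A)-c_j$. Then $y+d\in\mathcal C$, so the projection inequality gives $\langle\theta-y,d\rangle\le0$. Also $\|d\|\le2$, since $d$ is a difference of two nonnegative vectors of norm at most $\sqrt2$.

For every $A'$ and every level $l$, the vector $w_l(A)-w_l(A')$ is nonnegative on the coordinates correct for $A$ and nonpositive on the others. The same is therefore true of $d$. In (B.4), the coefficient of $y_a\ge0$ is $1$ on correct coordinates and at most $-1/3$ on the others. The coefficient of $\eta_a$ lies in $(0,1]$. Hence

$$0\ge\langle\theta-y,d\rangle\ge\tfrac13\langle y,|d|\rangle-\|\eta\|\,\|d\|,$$

and so

$$\langle y,|d|\rangle\le6\epsilon_0.\tag{B.5}$$

*Step 3: counting separating tests.* The sign pattern in Step 2 does not depend on $A'$. On block $j$, we therefore have $|d|=\mathbb E_{A'\sim\pi_j}|w_j(A)-w_j(A')|$. On the same block, $y\ge c_{j-1}=\mathbb E_{A''\sim\pi_{j-1}}w_j(A'')$. Dropping the other blocks gives

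$$\langle y,|d|\rangle\ge\mathbb E_{A'\sim\pi_j}\,\mathbb E_{A''\sim\pi_{j-1}}\big\langle w_j(A''),\,|w_j(A)-w_j(A')|\big\rangle.\tag{B.6}$$

Test $i$ contributes $1/M$ to the last inner product when

$$s_{ji}(A')\ne s_{ji}(A)\qquad\text{and}\qquad s_{ji}(A'')\in\{s_{ji}(A),s_{ji}(A')\},$$

and contributes zero otherwise. The inner product is thus the fraction of level-$j$ tests that separate $(A\triangle A',A\triangle A'')$.

*Step 4: induction.* Statement (B.3) holds for $j=0$ because $|U|<r_0$. Assume it for $j-1$, and recall that $r_{j-1}=2r_j$. Lemma B.3, (B.5) and (B.6) give

$$6\epsilon_0\ge\frac1{24}\cdot\frac23\cdot\pi_j\{A':|A'\triangle A|\ge r_j\}.$$

The last probability is at most $216\epsilon_0<1/3$, which proves (B.3). ∎

For these instances, $\max\{L_0\Delta_0,B_0^2\}/\epsilon_0^2=C_0k$. Whenever $\tau\ge C_0k$, Lemma B.2 therefore turns them into admissible instances that satisfy condition (b) of Lemma B.1. It remains to construct actions and kernels satisfying (K1), (K2) and condition (a).

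### B.5 Proof of Theorem 3.3

Take $G=V=\mathbb F_2^k$, $U=V\setminus\{0\}$, $v_u=u$ and $H_u=\{g:\langle g,u\rangle=0\}$. Then $p=400k4^k$. Let $\mathcal X=\{\pm1\}^p$, $x^\circ=(1,\dots,1)$ and $\kappa_a(x,x')=x_ax'_a$. Define the action by

$$(g\cdot_Ax)_{(j,i,s)}=(-1)^{\langle g,\,s+s_{ji}(A)\rangle}\,x_{(j,i,s)}.$$

Property (K1) is immediate. The sign averages to $1$ if $s=s_{ji}(A)$ and to $0$ otherwise, which gives (K2). Replacing $A$ by $A\triangle\{u\}$ changes each $s_{ji}(A)$ by $0$ or $u$, which gives condition (a).

The samples lie in some $H_u$ exactly when they fail to span $G$. Lemma B.1 yields $\delta\ge q_m(G)/2$. If $m<k$, then $q_m(G)=1$, which contradicts $\delta\le1/4$. If $m\ge k$, then

$$q_m(G)=1-\prod_{j=0}^{k-1}\big(1-2^{j-m}\big)\ge2^{k-1-m}.\tag{B.7}$$

Hence $m\ge k+\log_2(1/(4\delta))$. ∎

### B.6 Proof of Theorem 3.4

The upper bound is part of Proposition 3.5, proved below. For the lower bound, let $(H_u)_{u\in U}$ list the maximal subgroups of $G$. Take $k=\lceil\log_2(\mu+1)\rceil$, $V=\mathbb F_2^U$ and $v_u=\mathbf e_u$. Then $s_{ji}(A)$ is the indicator vector of $I_{ji}\cap A$.

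*The actions.* Let $\Omega_u=(G/H_u)\sqcup\{*\}$. The *standard* action on $\Omega_u$ translates the cosets and fixes $*$. The *twisted* action is its conjugate by the transposition that exchanges $*$ and the coset $H_u$. The stabilizer of $*$ is $G$ in the standard action and $H_u$ in the twisted one. An element of $H_u$ fixes both exchanged points, so the two actions agree on $H_u$.

Let

$$\mathcal X=G\times\prod_{(u,b)\in U\times\{0,1\}}\Omega_u,\qquad x^\circ=(1_G,*,\dots,*).$$

In instance $A$, the group acts on the first factor by left translation, which makes the action faithful. On factor $(u,b)$, it uses the standard action if $b=\mathbf 1_A(u)$ and the twisted action otherwise. Replacing $A$ by $A\triangle\{u\}$ affects only the factors $(u,0)$ and $(u,1)$, where the two actions agree on $H_u$. Condition (a) follows.

*The kernels.* For $a=(j,i,s)$, set $\kappa_a=0$ if $s$ is not supported in $I_{ji}$. Such a coordinate is never correct. Otherwise, set

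$$\kappa_a(x,x')=\prod_{u\in I_{ji}}\mathbf 1\{x_{(u,s_u)}=x'_{(u,s_u)}\}.$$

This kernel is positive semidefinite and satisfies (K1). Moreover, $g\mapsto\kappa_a(g\cdot_Ax^\circ,x^\circ)$ is the indicator function of

$$\bigcap\{H_u:\ u\in I_{ji},\ s_u\ne\mathbf 1_A(u)\}.$$

If $a$ is correct for $A$, the intersection is over an empty family and equals $G$. Otherwise it is a proper subgroup, of density at most $1/2$. This proves (K2).

The samples fail to generate $G$ exactly when they all lie in one maximal subgroup. Lemma B.1 gives failure probability at least $q_m(G)/2$. ∎

### B.7 Proof of Proposition 3.5

**Lemma B.6.** *Let $W$ be the multiset of subproducts in Algorithm 1. For every function $f$ from $G$ to a Euclidean space,*

$$\mathbb E\Big\|\frac1{|W|}\sum_{g\in W}f(g)-\frac1{|G|}\sum_{g\in G}f(g)\Big\|^2\le\frac{\max_g\|f(g)\|^2}{2^m-1}.$$

*Proof.* Every nonempty subproduct is uniform on $G$. For two distinct exponent vectors, some $g_i$ occurs in exactly one of the two products. Given all other samples, that product is uniform and the other is fixed. The subproducts are therefore pairwise independent, and the cross terms in the variance vanish. ∎

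**Lemma B.7.** *Run Steps 2 and 3 of Algorithm 1 with any nonempty multiset $S$ in place of $W$. For every realization of the noise,*

$$\frac1T\sum_{t<T}\|\nabla\mathcal R_n^S(\theta_t)\|^2\le\frac{\epsilon^2}4,\qquad\max_{g\in G,\ t\le T}\|\nabla F_g(\theta_t)\|\le2T\epsilon .$$

*Proof.* The unperturbed step lies in $\Theta$, and projection is nonexpansive. Hence $\theta_{t+1}=\theta_t-\frac1L\nabla\mathcal R_n^S(\theta_t)+\xi_t$ with $\|\xi_t\|\le\|\zeta_t\|\le\epsilon/(4L)$. Smoothness gives

$$\mathcal R_n^S(\theta_{t+1})\le\mathcal R_n^S(\theta_t)-\frac1{2L}\|\nabla\mathcal R_n^S(\theta_t)\|^2+\frac L2\|\xi_t\|^2 .$$

Summing over $t$ bounds the mean squared gradient by $2L\Delta/T+\epsilon^2/16\le\epsilon^2/4$.

By Cauchy–Schwarz, $L\|\theta_t-\theta_0\|\le T\epsilon/2+T\epsilon/4$. One unperturbed step on $F_g$ shows that $\|\nabla F_g(\theta_0)\|\le\sqrt{2L\Delta}\le T\epsilon$. The second claim now follows from smoothness. ∎

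*The generated group.* If the samples generate $G$, the algorithm optimizes $\mathcal R_n^G$ itself and succeeds by Lemma B.7. Otherwise, the empirical distribution of the subproducts is supported on at most $|G|/2$ elements. Its squared Euclidean distance from the uniform distribution is then at least $1/|G|$. Lemma B.6 with $f(g)=\mathbf e_g$ and Markov's inequality give $q_m(G)\le|G|/(2^m-1)$.

*The subproducts.* Let $D(\theta)=\|\nabla\mathcal R_n^W(\theta)-\nabla\mathcal R_n^G(\theta)\|$, which is $2L$-Lipschitz. By Lemma B.7, Algorithm 1 succeeds if $D(\theta_t)\le\epsilon/2$ for all $t<T$.

Let $(\bar\theta_t)$ be a run with $S=G$ and noise $(\bar\zeta_t)$ independent of $W$. Put $Z=\epsilon^{-1}\sum_{t<T}D(\bar\theta_t)$. Conditioning on this run and applying Lemmas B.6 and B.7 gives

$$\mathbb EZ\le\frac{2T^2}{\sqrt{2^m-1}}.\tag{B.8}$$

We couple the algorithm to this run in two ways.

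*First coupling.* Take $\zeta_t=\bar\zeta_t$. Then

$$\|\theta_{t+1}-\bar\theta_{t+1}\|\le2\|\theta_t-\bar\theta_t\|+D(\bar\theta_t)/L.\tag{B.9}$$

For $t<T$, it follows that $L\|\theta_t-\bar\theta_t\|\le2^{t-1}\epsilon Z$, and hence $D(\theta_t)\le(1+2^t)\epsilon Z\le2^T\epsilon Z$. By Markov's inequality, the failure probability is at most $2^{T+1}\mathbb EZ$.

*Second coupling.* Obtain $\zeta_t$ by reducing

$$\bar\zeta_t+\tfrac1L\big(\nabla\mathcal R_n^W(\bar\theta_t)-\nabla\mathcal R_n^G(\bar\theta_t)\big)$$

coordinatewise modulo $2\alpha$ into $[-\alpha,\alpha)^p$. Given $W$ and $\bar\zeta_0,\dots,\bar\zeta_{t-1}$, the shift is fixed, so $\zeta_t$ is uniform. Thus the $\zeta_t$ are i.i.d. uniform and independent of $W$, as required.

The conditional probability that the reduction changes some coordinate at step $t$ is at most the $\ell_1$ norm of the shift divided by $2\alpha$. This is at most $2pD(\bar\theta_t)/\epsilon$. If the reduction never changes a coordinate, then $\theta_t=\bar\theta_t$ for all $t$. The failure probability is therefore at most

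$$2p\,\mathbb EZ+\mathbb P(Z>1/2)\le4p\,\mathbb EZ .$$

Together, the two couplings bound the failure probability by $4\min\{p,2^T\}\,\mathbb EZ$. Inequality (B.8) completes the proof. ∎

**Remark B.8 (Nonconvexity is necessary).** If every $F_g$ is convex and $L$-smooth on $\mathbb R^p$, a gradient step of size $1/L$ is nonexpansive. The factor $2$ in (B.9) becomes $1$, so $D(\theta_t)\le3\epsilon Z$. Then $\mathcal O(\log(T/\delta))$ calls suffice for every group and dimension.

### B.8 Proof of Theorem 3.6

The upper bound follows by choosing the better of the two procedures in Proposition 3.5. For the lower bound, we supplement Theorem 3.3 with a one-dimensional family.

Take $G=\mathbb F_2^k$, $U$ and $H_u$ as in Section B.5, and let $\mathcal X=\{\pm1\}^U$ with data point $(1,\dots,1)$. In instance $A$, the element $g$ fixes $x_u$ if $u\in A$, and multiplies it by $(-1)^{\langle g,u\rangle}$ otherwise. This gives condition (a) of Lemma B.1. Put

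$$\ell(x;\theta)=\frac12\Big(\theta-\sum_ux_u\Big)^2,\qquad\Theta=[-2^k,2^k],\qquad\theta_0=0 .$$

The full gradient is $\theta-|A|$, so condition (b) holds at accuracy $\epsilon_0=1/3$.

Assumption 3.1 holds with $L_0=1$ and $\Delta_0=4^k/2$. For the invariant kernel $1+2^{-k}\langle x,x'\rangle$, we have $C_{\mathcal H}^2\le2$ and $\|\nabla_\theta\ell(\cdot;\theta)\|_{\mathcal H}^2\le\theta^2+2^k|U|\le2\cdot4^k$. We may thus take $B_0=2^{k+1}$. Lemmas B.1 and B.2, together with (B.7), give $m\ge k+\log_2(1/(4\delta))$ whenever $\tau\ge36\cdot4^k$.

Now let $Q=\min\{\log_2N,\log_2(p\tau),\tau\}$, and distinguish two cases.

- If $p\le\tau$, use the one-dimensional family with
$$k=\Big\lfloor\min\big\{\log_2N,\ \tfrac12\log_2(\tau/36)\big\}\Big\rfloor .$$
Then $k\ge1$ and $k\ge Q/16$.
- If $p>\tau$, use Theorem 3.3 with
$$k=\Big\lfloor\min\big\{\log_2N,\ \tfrac13(\log_2p-8),\ \tau/C_0\big\}\Big\rfloor .$$
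Its dimension is $400k4^k\le2^{3k+8}\le p$. Since $p>\tau>2^{16}$, we have $\frac13(\log_2p-8)\ge\frac1{12}\log_2(p\tau)$. Hence $k\ge1$ and $k\ge Q/(2C_0)$.

In both cases, $k\ge1$ and $\delta\le1/4$ give

$$m^\star\ge k+\log_2\frac1{4\delta}\ge\frac13\Big(k+\log_2\frac1\delta\Big)=\Omega\Big(Q+\log\frac1\delta\Big).\qquad∎$$
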